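# The greenlining frontier: Nearly tight bounds on the number of suggestions under noisy protected attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic greenlining offers a decision-maker selection criteria that resemble her own but have more diverse results. If she has not yet fixed a diversity threshold, a complete list of suggestions must cover the Pareto frontier between similarity and diversity. We ask how short this list can be. Our setting has $m$ applicants, criteria of VC dimension at most $d$, and independent real-valued protected attributes with densities at most a constant $\phi\ge 6$. Similarity is arbitrary but does not depend on these attributes. Up to logarithmic factors, the largest possible expected size of the frontier is
$$m^{\,2-2^{1-d}}.$$
The lower bound uses only intersections of axis-aligned half-spaces and uniform noise. When all criteria admit equally many applicants, we also determine the dependence on $\phi$ for $6\le\phi\le m$. The same bounds hold in the smoothed model of bicriteria linear optimization. There, the known quadratic bound improves polynomially for every class of fixed VC dimension, yet it is attained at VC dimension $\lceil\log_2\log_2 m\rceil$.

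## Introduction

An admissions officer who wants a more diverse class rarely knows in advance how far she is willing to move from her current rule. She would like to see her options first. In the greenlining framework of Borgs et al. (2019), she supplies a criterion $t$ and receives alternatives $t'$ solving
$$\text{maximize } \sigma(t,t',E)\quad\text{subject to}\quad \mathtt{div}(t',E)\ge\gamma. \tag{1}$$
Here $E$ is the applicant pool, $\sigma$ is a similarity function chosen by a domain expert, and $\mathtt{div}$ is a diversity score. A list that solves (1) for every feasible $\gamma$ needs one criterion for each point of the Pareto frontier, and that many suffice. Borgs et al. plot such frontiers for image search and job search, but their guarantees do not address how large a frontier can be.

In the worst case, nothing can be pruned. A class of VC dimension $d$ can select $\binom md$ different sets of applicants, and $\sigma$ may rank them in increasing order of diversity. However, this example requires $\sigma$ to anticipate the protected attributes exactly. Borgs et al. allow these attributes to be degrees of membership in $[0,1]$, and such scores may be estimated with error or perturbed for privacy. We therefore let them be independent random variables with densities at most $\phi$.

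We show that the size of the frontier is then governed by
$$\Gamma=m\,(\phi m)^{1-2^{1-d}}.$$
For $6\le\phi\le m$ and large $m$, we construct instances whose expected frontier has size $\Omega(\Gamma)$. No algorithm can give a shorter complete list on these instances. We also prove that no instance exceeds $\Gamma$ by more than logarithmic factors if all criteria admit equally many applicants. Without that restriction, our upper bound has one more factor of $\phi$.

For constant $\phi$, the exponents of $m$ at $d=1,2,3,4,\dots$ are thus $1,\ 3/2,\ 7/4,\ 15/8,\dots$. Each additional dimension halves the distance to $2$.

### Related work

**Smoothed Pareto frontiers.** Our noise model is due to Beier and Vöcking (2004), who studied one arbitrary objective and one randomly perturbed linear objective over subsets of $[m]$. Beier, Röglin, and Vöcking (2007) bounded the expected frontier by $O(\phi m^2)$; see also Beier et al. (2023). Beier and Vöcking gave an $\Omega(m^2)$ lower bound for knapsack instances, where all $2^m$ subsets are available. Brunsch and Röglin (2011) nearly matched the dependence on $\phi$. Other work treats more objectives (Moitra and O'Donnell, 2011; Brunsch et al., 2014; Brunsch and Röglin, 2015).

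For VC dimension $d$, these results and Sauer's lemma give $O(\min\{\phi m^2,m^d\})$. To our knowledge, no subquadratic bound was known for general classes of any VC dimension $d\ge2$. The greenlining score also falls outside the linear model, since it is a ratio and it penalizes overshooting a target.

**Left-to-right maxima.** Damerow et al. (2012) showed that a sequence of $m$ numbers in $[0,1]$, perturbed by uniform noise of constant width, has $\Theta(\sqrt m)$ left-to-right maxima in expectation in the worst case. A single fine digit in our construction is an example of this phenomenon.

**Fairness frontiers.** Laufer, Raghavan, and Barocas (2025) study the trade-offs available to a search for less discriminatory algorithms. Fallah, Jordan, and Ulichney (2025) study how to estimate a fairness-accuracy frontier. Our question concerns the number of points on a frontier.

**Techniques.** Lemma 1 adapts the loser-gap argument of Beier, Röglin, and Vöcking (2007). Lemma 2 borrows the idea of charging a tight constraint to its last variable from the satisfiability coding lemma (Paturi, Pudlák, and Zane, 1999). Lemma 3 uses the shifting method of Alon (1983) and Frankl (1983).

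## The general model and notation

There are $m\ge2$ applicants with fixed observable attributes. Their protected attributes $z_1,\dots,z_m\in[0,1]$ are independent, and $z_i$ has a density $g_i\le\phi$, where $1\le\phi\le m$.

There is a finite set $T$ of criteria. Each criterion admits a nonempty set $S\subseteq[m]$ on the basis of observable attributes. Let $\mathcal T$ be the family of admitted sets and let $N=|\mathcal T|$. We assume that $\mathcal T$ has VC dimension at most $d$, where $d\ge1$. Hence $N\le(m+1)^d$ (Sauer, 1972).

Given a target $c\in[0,1]$, define
$$f(S)=\frac1{n(S)}\sum_{i\in S}z_i,\qquad \mathtt{div}(S)=1-|c-f(S)|.$$
The *greenlining score* of Borgs et al. has $n(S)=|S|$. The *linear objective* has $n(S)=m$ and $c=1$, so it amounts to maximizing $\sum_{i\in S}z_i$. This is the model of Beier and Vöcking with coefficients in $[0,1]$.

The similarity of each criterion to the input criterion is an arbitrary number in $[0,1]$ that does not depend on $z$. A criterion is *Pareto optimal* if no other criterion is at least as good in both similarity and diversity and strictly better in one. We write $\Pi$ for the number of distinct (similarity, diversity) pairs of Pareto optimal criteria.

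**Notation.** We write $S\Delta U$ for symmetric difference. Logarithms are base 2 unless written $\ln$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except that those in Corollary 1 may depend on $\phi$.

## A general model instantiation with a large frontier

We begin with the lower bound. The full proof is in the appendix.

**Theorem 1.** *Let $m$ exceed an absolute constant, and let $d\ge1$, $6\le\phi\le m$, and $c\in[0,1]$. There is an instance of VC dimension at most $d$ with $\mathbb E[\Pi]=\Omega(\Gamma)$ for the greenlining score. Its criteria are intersections of axis-aligned half-spaces in $\mathbb R^{2d}$, they all admit equally many applicants, and each $z_i$ is uniform on an interval of length $1/\phi$. The same holds for the linear objective.*

The criteria act like a counter with one coarse digit and $d-1$ fine digits. Advancing the coarse digit replaces an applicant who has a low attribute by one who has a high attribute. This yields $\Theta(m)$ frontier points.

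A fine digit admits one extra applicant from one of $B$ blocks. The attribute ranges of these blocks are staggered so as to split a step of length $R$ into $B$ parts. For this to work, the best applicant in each block must come within about $R/B$ of the top of her range. That takes about $B/(\phi R)$ applicants per block, so we can afford $B\approx\sqrt{\phi mR}$. Successive fine digits therefore have about $(\phi m)^{1/2},(\phi m)^{1/4},\dots$ values. Each costs one unit of VC dimension.

## Frontier size guarantees

The counter is essentially the worst case. The full proof is in the appendix.

**Theorem 2.** *Consider any instance of VC dimension at most $d$ with $1\le\phi\le m$.*

1. *For the linear objective, and for the greenlining score when all criteria admit equally many applicants, $\mathbb E[\Pi]=O(\Gamma\, d^6\log^4m)$.*
2. *For the greenlining score in general, $\mathbb E[\Pi]=O(\phi\,\Gamma\, d^6\log^4m)$.*
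3. *In all cases, $\mathbb E[\Pi]=O(\phi m^2)$.*

The proof has two main steps. First, two frontier points with very close scores typically differ only in applicants whose attributes lie at extreme quantiles of their own distributions (Lemma 2). The closer the scores, the fewer such applicants there are. Second, a family with this nested structure must shatter a large set if it has many members (Lemma 3).

Substituting into Theorems 1 and 2 gives the following. For $d>\log\log m$ we use the third part of Theorem 2.

**Corollary 1.** *Fix $\phi\ge6$ and either objective. The largest value of $\mathbb E[\Pi]$ at VC dimension at most $d$ is $m^{2-2^{1-d}}$, up to a factor polylogarithmic in $m$. It is $\Theta(m^2)$ when $d\ge\log\log m$. It is $o(m^2)$ when $d\le(1-\epsilon)\log\log m$ for a fixed $\epsilon>0$.*

## Limitations

Our lower bound uses a similarity function with many distinct values. The symmetric-difference function from the admissions experiment of Borgs et al. takes at most $m+2$ values, so its frontier is at most linear. The bound also concerns exact solutions of (1). If a loss of $\epsilon$ in diversity is acceptable, $O(1/\epsilon)$ suggestions suffice.

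The model excludes binary protected attributes. Moreover, the construction relies on the sharp endpoints of the uniform distribution, and we claim no lower bound for Gaussian noise.

Finally, some gaps remain. Besides logarithmic factors, there is a factor of $\phi$ when criteria admit different numbers of applicants. For the class of all intersections of axis-aligned half-spaces in $\mathbb R^D$ with $D\ge2$, we only locate the exponent between $2-2^{1-\lfloor D/2\rfloor}$ and $2-2^{1-D}$. (That class has VC dimension $D$, and Theorem 1 applies to it after giving similarity zero to the unused criteria.)

## Conclusion

With independent protected attributes of bounded density, a complete list of greenlining suggestions has subquadratic expected length at every fixed VC dimension. We determine its worst-case exponent, $2-2^{1-d}$. The same exponent holds for bicriteria linear optimization, where a class of doubly logarithmic VC dimension already attains the general quadratic bound.

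## Proof of the lower bound

*Proof of Theorem 1.* Replacing $(z,c)$ by $(1-z,1-c)$ if necessary, assume $c\ge1/2$. We set $z_i=y_i/6$, where $y_i$ is uniform on a subinterval of $[0,3]$ of length $w=6/\phi\le1$. All criteria will admit equally many applicants. Under either objective, diversity is then strictly increasing in $\sum_{i\in S}y_i$.

**Parameters.** Let $M=\lfloor m/36\rfloor$ and $\mu=\lfloor\log(M/w)\rfloor$. We may assume $\mu\ge32$. Let $h=\min\{d-1,\lfloor\log\mu\rfloor\}$, and define
$$e_l=\lceil\mu2^{l-h-1}\rceil+2l\quad(1\le l\le h),\qquad e_{h+1}=\mu,\qquad \Delta_l=2^{e_l-\mu}.$$
For $h\ge1$ we have $e_h\le\mu/2+1+2\log\mu<\mu$. So the $e_l$ are strictly increasing, and each $B_l=\Delta_{l+1}/\Delta_l$ is an integer that is at least $2$. Using $\lceil2x\rceil\le2\lceil x\rceil$, we also get
$$e_{l+1}-2e_l\le2-2l\qquad(1\le l\le h). \tag{2}$$

**Applicants.** The *coarse group* is a list of $2M$ applicants. The first $M$ have $y_i$ uniform on $[0,w]$, and the last $M$ have $y_i$ uniform on $[2,2+w]$.

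For $1\le l\le h$, *fine group* $l$ has blocks numbered $0,\dots,B_l-1$. Each block has $s_l=\lceil2^{l+2}w/\Delta_l\rceil$ applicants. In block $b$, each $y_i$ is uniform on $[1+b\Delta_l-w,\ 1+b\Delta_l]$.

These groups fit within $m$ applicants. By (2),
$$B_ls_l\le B_l+w2^\mu\cdot2^{\,l+2+e_{l+1}-2e_l}\le B_l+2^{4-l}M.$$
Moreover, $B_h\le2^{\mu/2}$ and $B_l\le2^{\mu/4+3}$ for $l<h$. Hence $\sum_lB_l\le2\cdot2^{\mu/2}\le2\sqrt{M\phi/6}\le m/2$. The total number of applicants is at most $18M+m/2\le m$. Any remaining applicants have $y_i$ uniform on $[0,w]$ and are never admitted.

**Criteria.** A criterion chooses $b_{h+1}\in\{0,\dots,M\}$ and admits positions $b_{h+1}+1,\dots,b_{h+1}+M$ of the coarse group. It also admits exactly one applicant from each fine group $l$, whose block we denote by $b_l$. We call $b=(b_1,\dots,b_{h+1})$ its *index*. Its similarity is
$$1-\frac1{M+1}\sum_{l=1}^{h+1}b_l\Delta_l.$$
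The input criterion is any criterion of index zero. The sum is a mixed-radix expansion, so similarity decreases lexicographically in the index, with $b_{h+1}$ most significant.

No two applicants in one fine group are shattered. The same is true in the coarse group, because each applicant's status changes only once as $b_{h+1}$ increases. The VC dimension is therefore at most $h+1\le d$.

To realize the criteria by cutoffs, give each group two features. The applicant in position $i$ of a group has values $(i,m+1-i)$ in those two features and value $m$ in all others. Applicants outside the groups have value zero in every feature. Two lower cutoffs then select any interval of positions in one group without affecting the other groups.

**Counting frontier points.** Draw an index $b$ uniformly at random, independently of $y$. Let $S$ be the set with this index that takes the largest $y_i$ from each selected block. In group $l\le h$, write this value as $1+b_l\Delta_l-D_l$, and set $D_{h+1}=0$. The variables $D_l$ are independent of $b$, and
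$$\mathbb E[D_l]=\frac w{s_l+1}\le2^{-l-2}\Delta_l\qquad(l\le h).$$

Let $U$ be a strictly more similar set, and let $l$ be the most significant position in which its index differs from $b$. We compare the contributions to the two sums group by group.

- In groups above $l$, the set $S$ contributes at least as much as $U$.
- In group $l$, it contributes at least $\Delta_l-D_l$ more.
- In a group $r<l$, it contributes at least $b_r\Delta_r-D_r-(\Delta_{r+1}-\Delta_r)$ more.

Adding these bounds gives
$$\sum_{i\in S}y_i-\sum_{i\in U}y_i\ \ge\ \rho_l-\sum_{r\le l}D_r,\qquad\text{where }\rho_l=\Delta_1+\sum_{r<l}b_r\Delta_r.$$
If the right side is positive for every $l$, then $S$ is Pareto optimal.

The variable $\rho_l$ is uniform on $\{\Delta_1,2\Delta_1,\dots,\Delta_l\}$, so $\Pr[\rho_l\le x]\le x/\Delta_l$ for $x\ge0$. The probability that some $l$ fails is therefore at most
$$\sum_{r=1}^h\mathbb E[D_r]\sum_{l\ge r}\frac1{\Delta_l}\le\sum_{r=1}^h2^{-r-1}\le\frac12.$$
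There are $(M+1)/\Delta_1$ indices, and their similarities are distinct. Since $e_1\le\mu2^{-h}+3$,
$$\mathbb E[\Pi]\ge\frac{M}{16}\,2^{\mu(1-2^{-h})}.$$
Finally, $2^\mu=\Omega(\phi m)$, and either $h=d-1$ or $\mu2^{-h}\le2$. In both cases the bound is $\Omega(\Gamma)$. □

## Proofs of frontier size guarantees

Give each set in $\mathcal T$ the largest similarity of a criterion admitting it. Let $\prec$ order the sets by decreasing similarity, with ties broken independently of $z$. Each frontier point is attained by a set whose diversity strictly exceeds that of every earlier set. To see this, take the first set attaining the point.

Call $S$ a *record* of a family $\mathcal F\subseteq\mathcal T$ if $S\in\mathcal F$, $f(S)\le c$, and no $U\prec S$ in $\mathcal F$ has $f(U)\in[f(S),c]$. Frontier points with $f\le c$ are attained by records of $\mathcal T$. For the greenlining score, those with $f\ge c$ are handled by replacing $(z,c)$ with $(1-z,1-c)$. It therefore suffices to count records. A record of $\mathcal T$ is also a record of every subfamily containing it.

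We use the parameters
$$\lambda=\lceil d\log(2m)\rceil,\qquad\kappa=4\lambda,\qquad W=10\lambda.$$
Each of $N,m,\phi,d$ is at most $2^\lambda$.

### Records near the target

**Lemma 1.** *Suppose $n(S)\le K$ for all $S\in\mathcal F$, and let $0<\epsilon\le1$. The expected number of records of $\mathcal F$ with $f(S)\ge c-\epsilon$ is $O\big(\phi m(K\epsilon+\log(\phi mN))\big)$.*

*Proof.* Let $\epsilon_0=1/(\phi mN)$. Each $f(S)$ has density at most $\phi m$, so in expectation at most one set has $f(S)\in(c-\epsilon_0,c]$.

Let $S_1\prec\dots\prec S_q$ be the records with values in $J=[c-\epsilon,c-\epsilon_0]$. Values of records strictly increase along $\prec$. For $j<q$, the first set in $\mathcal F$ with value in $(f(S_j),c]$ is a record, and so it is $S_{j+1}$. We also have
$$q-1\le\sum_j|S_j\Delta S_{j+1}|\le m+2\sum_j|S_j\setminus S_{j+1}|. \tag{3}$$

Fix $i$ and condition on all attributes other than $z_i$. For $S\ni i$, let $y_S(\theta)$ be the value of $z_i$ that makes $f(S)=\theta$. For $\theta\in J$, let $\mathcal A(\theta)$ consist of the sets $S\ni i$ with the following properties: $y_S(\theta)\in[0,1]$, and at $z_i=y_S(\theta)$ we have $S=S_j$ and $i\notin S_{j+1}$ for some $j<q$. In this situation $S_{j+1}$ is the first set avoiding $i$ with value in $(\theta,c]$. That set, which we call $U_\theta$, does not depend on $z_i$. Every member of $\mathcal A(\theta)$ precedes it.

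Take distinct $U,S\in\mathcal A(\theta)$ with $y_U(\theta)\le y_S(\theta)$. Equality is impossible because two records cannot have the same value. So $f(U)>\theta$ at $z_i=y_S(\theta)$. Since $U\prec U_\theta$, this forces $f(U)>c$. In other words, $y_S(\theta)-y_U(\theta)>n(U)(c-\theta)$. Summing over consecutive members in the order of $y_S(\theta)$ gives
$$\sum_{S\in\mathcal A(\theta)}n(S)\le K+\frac1{c-\theta}.$$
By a change of variables, the expected number of $j$ with $i\in S_j\setminus S_{j+1}$ is
$$\int_J\sum_{S\in\mathcal A(\theta)}g_i(y_S(\theta))\,n(S)\,d\theta\le\phi\Big(K\epsilon+\ln\frac1{\epsilon_0}\Big).$$
Summing over $i$ and applying (3) proves the lemma. □

### Local records

In this subsection and the next, fix an integer $k\le m$ and a family $\mathcal F\subseteq\mathcal T$ on which $k\le n(S)<2k$. All sets belong to $\mathcal F$ unless stated otherwise. Define
$$L_\theta(S)=\sum_{i\in S}z_i-\theta\,n(S).$$
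For an integer $a\ge0$, let $R_a(S,\theta)$ be the event that

- $0\le L_\theta(S)\le a$, and
- every $U\prec S$ has either $L_\theta(U)<L_\theta(S)$ or $L_\theta(U)>W-a$.

These events increase with $a$. We measure their total weight by
$$Q_a=k\int_{-1}^1\sum_{S}\Pr[R_a(S,\theta)]\,d\theta.$$
For fixed $z$ and $S$, the first condition confines $\theta$ to an interval of length at most $a/k$. Hence $Q_a\le aN$.

A *favorable move* for $S$ raises one $z_i$ with $i\in S$, or lowers one $z_i$ with $i\notin S$, while staying in $[0,1]$. It does not decrease any difference $L_\theta(S)-L_\theta(U)$, it does not decrease $L_\theta(S)$, and it changes each $L_\theta$ value by at most $1$. Therefore
$$\text{a favorable move takes a point of }R_a(S,\theta)\text{ into }R_{a+1}(S,\theta). \tag{4}$$

**Claim 1.** *Let $k>W$. The expected number of records of $\mathcal F$ with $f(S)\le c-W/k$ is at most $Q_1$ if $n(S)=k$ on $\mathcal F$. It is at most $1+16\phi Q_1$ if $n(S)=|S|$ on $\mathcal F$.*

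*Proof.* Let $S$ be such a record. In the first case, $R_1(S,\theta)$ holds for all $\theta\in[f(S)-1/k,f(S)]$. Indeed, an earlier $U$ with $L_\theta(U)\in[L_\theta(S),W-1]$ would have $f(U)\in[f(S),c]$. This interval of $\theta$ has length $1/k$, which gives the first bound.

In the second case, $R_0(S,f(S))$ holds, since $L_{f(S)}(U)\in[0,W]$ implies $f(U)\in[f(S),c]$. Call $i$ *low* if $z_i$ is at most its median. Fix $i\in S$ and condition on the other attributes. Given these, $f(S)$ has density at most $2k\phi$. If $R_0(S,\theta)$ holds at a low value of $z_i$, then by (4), $R_1(S,\theta)$ holds for every $z_i$ above the median. That has conditional probability $1/2$. Thus
$$\Pr[R_0(S,f(S))\text{ and }i\text{ is low}]\le4k\phi\int_0^1\Pr[R_1(S,\theta)]\,d\theta.$$
By Hoeffding's inequality, at least a quarter of $S$ is low, except with probability $e^{-k/8}\le1/N$. Averaging over $i\in S$ gives
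$$\Pr[R_0(S,f(S))]\le\frac1N+16k\phi\int_0^1\Pr[R_1(S,\theta)]\,d\theta.$$
Summing over $S$ completes the proof. □

Let $G_i$ be the distribution function of $z_i$, and define the set of *$p$-extreme* applicants by
$$V(p)=\{i:\min(G_i(z_i),1-G_i(z_i))<p\}.$$
The next lemma says that a local record rarely has a close rival that differs from it outside $V(p)$. Its main term is relative to the probability of being a local record, which will allow us to sum over $S$.

**Lemma 2.** *Fix $S$, $\theta$, an integer $0\le a\le3\lambda$, and $p\in(0,1/2]$. Let $\delta>0$ satisfy $\eta:=16\kappa\phi\delta/p\le1$. Let $\mathcal B$ be the event that $R_a(S,\theta)$ holds and some $U\prec S$ satisfies*
$$0<L_\theta(S)-L_\theta(U)\le\delta\qquad\text{and}\qquad S\Delta U\not\subseteq V(p).$$
*Then $\Pr[\mathcal B]\le2\eta\kappa\Pr[R_{a+1}(S,\theta)]+3m2^{-\kappa}$.*

*Proof.* We drop $(S,\theta)$ from the notation. Let $\zeta_i=z_i$ for $i\in S$ and $\zeta_i=1-z_i$ otherwise, so that raising $\zeta_i$ is favorable. The *slack* $L_\theta(S)-L_\theta(U)$ of $U$ equals $\sum_{i\in S\Delta U}\zeta_i$ plus a constant. Since $W-2(a+1)\ge1$, on $R_{a+1}$ every $U\prec S$ has slack either positive or less than $-1$.

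Let $\tilde G_i$ be the distribution function of $\zeta_i$. We generate $\zeta_i$ as the $\xi_i$-quantile of $\tilde G_i$, where the $\xi_i$ are independent and uniform on $(0,1)$. Then $\tilde G_i(\zeta_i)=\xi_i$, and $i\in V(p)$ exactly when $\min(\xi_i,1-\xi_i)<p$.

**Hiding variables.** Define
$$\omega(x)=\min\Big\{1,\Big(\frac{\min(x,1-x)}p\Big)^{\kappa}\Big\}.$$
Given $\xi$, put each $i$ into a set $H$ independently with probability $\omega(\xi_i)$. Every $i\notin V(p)$ belongs to $H$. Except with probability $m2^{-\kappa}$, no $i\in V(p/2)$ belongs to $H$. Conditioned on $H$ and on $(\xi_i)_{i\notin H}$, the variables $(\xi_i)_{i\in H}$ are independent with density proportional to $\omega$. Let $F$ be their common distribution function.

For $0<x'\le x\le1/2$, we have $\omega(x')\ge\omega(x)(x'/x)^\kappa$. Hence $F(x)\ge xF'(x)/(\kappa+1)$, and also $1-F(x)\ge1/2$. By symmetry about $1/2$, the function $\ln\frac F{1-F}$ has derivative at most $16\kappa/p$ on $[p/4,1-p/4]$. Thus, if $q$ and $q'=q+\phi\delta$ lie in this interval,
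$$\frac{F(q')-F(q)}{F(q)(1-F(q'))}=\frac{F(q')/(1-F(q'))}{F(q)/(1-F(q))}-1\le e^\eta-1\le2\eta. \tag{5}$$

**Forced lower bounds.** For $i\in H$, let $\mathcal U_i$ consist of the sets $U\prec S$ for which $i$ is the largest element of $(S\Delta U)\cap H$. The slack of such a set is $\zeta_i-\beta_U$. Here $\beta_U$ is determined by $H$, the variables outside $H$, and the variables in $H$ with index less than $i$. Let
$$\beta_i^*=\max\big(\{0\}\cup\{\beta_U:U\in\mathcal U_i,\ \beta_U\le1\}\big),\qquad q_i=\tilde G_i(\beta_i^*).$$
If $\beta_U\le1$, the slack of $U$ is at least $-1$, so it is positive on $R_{a+1}$. Therefore $R_{a+1}$ implies $\xi_i\ge q_i$ for every $i\in H$.

Let $Y=\sum_{i\in H}F(q_i)$. Reveal the variables in $H$ in increasing order of index. Since $(1-x)e^x\le1$,
$$\mathbb E\Big[\prod_{i\in H}\mathbb 1\{\xi_i\ge q_i\}\,e^{F(q_i)}\Big]\le1.$$
It follows that $\Pr[R_{a+1}\text{ and }Y>\kappa]\le e^{-\kappa}$. As $Y\le m$,
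$$\mathbb E[Y\mathbb 1_{R_{a+1}}]\le\kappa\Pr[R_{a+1}]+me^{-\kappa}. \tag{6}$$

**Charging a close rival.** Suppose $\mathcal B$ occurs with rival $U$, and that $H\cap V(p/2)=\emptyset$. The set $S\Delta U$ meets $H$, so $U\in\mathcal U_i$ for some $i\in H$. We have $\beta_U<\zeta_i\le1$, and therefore $\beta_i^*\le\zeta_i\le\beta_U+\delta\le\beta_i^*+\delta$. Since $\tilde G_i$ is $\phi$-Lipschitz and $\phi\delta\le p/4$, the following event occurs:
$$\mathcal B_i=\big\{i\in H,\ R_a\text{ holds, and }\xi_i\in[q_i,q_i+\phi\delta]\subseteq[p/4,1-p/4]\big\}.$$

Now condition on a set $H\ni i$ and on all variables other than $\xi_i$. This fixes $q_i$. If $\mathcal B_i$ holds for some value of $\xi_i$, then by (4), $R_{a+1}$ holds for every $\xi_i\ge q_i+\phi\delta$. By (5), the conditional probability of $\mathcal B_i$ is then at most $2\eta F(q_i)$ times that of $R_{a+1}$. Taking expectations and summing over $i$ gives
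$$\Pr[\mathcal B]\le m2^{-\kappa}+2\eta\,\mathbb E[Y\mathbb 1_{R_{a+1}}].$$
The lemma follows from (6). □

### Counting local records

We need a version of Sauer's lemma that uses several scales at once.

**Lemma 3.** *Let $\mathcal G\subseteq2^{[m]}$ have VC dimension at most $d$, and let $V_1\subseteq\dots\subseteq V_d\subseteq[m]$. Suppose that $\{S\setminus V_j:S\in\mathcal G\}$ has at most $N_j$ members for each $j$. Then*
$$|\mathcal G|\le\sum_{j=1}^dN_j\prod_{l<j}|V_l|+\prod_{l=1}^d|V_l|.$$

*Proof.* Relabel $[m]$ so that every $V_j$ is an initial segment. For $i=1,\dots,m$ in turn, replace each set $S\ni i$ by $S\setminus\{i\}$ whenever the latter is absent from the current family. By the standard properties of shifting (Alon, 1983; Frankl, 1983), each step is injective and creates no new shattered set, and the final family is closed under taking subsets. So the final image $S^*$ of each $S\in\mathcal G$ has at most $d$ elements.

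After the elements of $V_j$ have been processed, the image of $S$ is $(S^*\cap V_j)\cup(S\setminus V_j)$. Hence the pair $(S^*\cap V_j,\ S\setminus V_j)$ determines $S$.

List the elements of $S^*$ as $r_1<r_2<\cdots$. At most $\prod_{l\le d}|V_l|$ sets have $r_j\in V_j$ for all $j\le d$. For any other set, let $j$ be the first index for which $r_j$ does not exist or lies outside $V_j$. Then $S^*\cap V_j=\{r_1,\dots,r_{j-1}\}$ with $r_l\in V_l$. There are at most $N_j\prod_{l<j}|V_l|$ such sets. □

Let $u=(\phi m)^{2^{1-d}}$, so that $\Gamma=\phi m^2/u$.

**Claim 2.** *If $u\ge\kappa$, then $Q_1=O\big(d^2\lambda^4(k/m)\Gamma+d\lambda\Gamma\big)$.*

*Proof.* Assume $Q_1\ge1$. There is an $a\in\{1,\dots,3\lambda\}$ with $Q_{a+1}\le2Q_a$. Otherwise $Q_{3\lambda+1}>8^\lambda\ge(3\lambda+1)N$, which is impossible. Since $Q_1\le Q_a$, it suffices to bound $Q_a$.

For $1\le j\le d$, let $v_j=u^{2^{j-1}}$. Then $v_d=\phi m$ and $\prod_{l<j}v_l=v_j/u$. Call $j$ *active* if $v_j<m$. For active $j$, set
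$$p_j=\frac{v_j}{12m},\qquad V_j=V(p_j),\qquad\delta_j=\frac{p_j}{128\,d\kappa^2\phi}.$$
For inactive $j$, set $V_j=[m]$. The sets $V_j$ are nested.

Call a pair $(S,\theta)$ *good* if $R_a(S,\theta)$ holds and the event $\mathcal B$ of Lemma 2 fails for every active pair $(p_j,\delta_j)$. Define
$$Z=k\int_{-1}^1\big|\{S:(S,\theta)\text{ is good}\}\big|\,d\theta.$$
Our choice of $\delta_j$ gives $2\eta\kappa=1/(4d)$ in Lemma 2. Therefore
$$\mathbb E[Z]\ge Q_a-\tfrac14Q_{a+1}-6kNdm2^{-\kappa}\ge\tfrac12Q_a-6. \tag{7}$$

For active $j$, the size $|V_j|$ is binomial with mean $v_j/6$. The Chernoff bound gives $\Pr[|V_j|>v_j]\le2^{-v_j}\le2^{-\kappa}$. Since $Z\le aN$, these exceptional events contribute at most $daN2^{-\kappa}\le1$ to $\mathbb E[Z]$. So fix an outcome with $|V_j|\le v_j$ for all $j$.

For $\tau\in[0,1/k)$, consider the grid $\Theta_\tau=\{-1+\tau+l/k:0\le l<2k\}$. The quantity $Z$ is the average over $\tau$ of the number of good pairs with $\theta\in\Theta_\tau$. Fix $\tau$, and let $\mathcal G$ be the family of sets appearing in these pairs. Each set appears at most $a+1$ times.

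For active $j$, split $[0,a]$ into $\lceil a/\delta_j\rceil$ intervals of length at most $\delta_j$. Suppose $U\prec S$ are both good for the same $\theta$, and their $L_\theta$ values lie in the same interval. Since $L_\theta(U)\le a\le W-a$, the event $R_a(S,\theta)$ gives $L_\theta(U)<L_\theta(S)$. Because $(S,\theta)$ is good, $S\Delta U\subseteq V_j$. We may therefore apply Lemma 3 with
$$N_j=2k\lceil a/\delta_j\rceil=O\big(d\lambda^3\phi km/v_j\big)$$
for active $j$, and with $N_j=1$ for inactive $j$.

Each active term in Lemma 3 is $O(d\lambda^3\phi km/u)=O(d\lambda^3(k/m)\Gamma)$. Each inactive term, as well as the final product, is at most $m\,v_d/u=\Gamma$. Thus $|\mathcal G|=O(d^2\lambda^3(k/m)\Gamma+d\Gamma)$. Multiplying by $a+1$ bounds $Z$, and (7) completes the proof. □

### Proof of Theorem 2

*Proof.* Apply Lemma 1 to $\mathcal T$ with $K=m$ and $\epsilon=1$. Since $N\le2^m$ and $\phi\le m$, this gives the third part.

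If $d=1$, the first two parts follow from $N\le m+1$ and $\Gamma=m$. If $u<\kappa$, they follow from the third part, because $\phi m^2\le\kappa\Gamma$. So assume $d\ge2$ and $u\ge\kappa$. Then $u\le\sqrt{\phi m}\le m$, and hence $\phi m\le\Gamma$.

Consider a family $\mathcal F$ on which $k\le n(S)<2k$. Apply Lemma 1 with $K=2k$ and $\epsilon=\min\{1,W/k\}$. It shows that the expected number of records with $f(S)\ge c-W/k$ is $O(\phi m\lambda)=O(\lambda\Gamma)$. When $k\le W$, these are all the records. When $k>W$, the others are bounded by Claims 1 and 2.

In the first part of the theorem, $n(S)$ is a constant $k\le m$. We take $\mathcal F=\mathcal T$ and obtain $O(d^2\lambda^4\Gamma)$ records in expectation.

In the second part, we split $\mathcal T$ into the families with $k\le|S|<2k$ for $k=1,2,4,\dots$. There are at most $\lambda$ such families, and their values of $k$ sum to at most $2m$. The expected number of records is therefore at most
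$$\sum_kO\Big(\lambda\Gamma+\phi\big(d^2\lambda^4(k/m)\Gamma+d\lambda\Gamma\big)\Big)=O(\phi d^2\lambda^4\Gamma).$$
Substituting $\lambda=O(d\log m)$ proves both parts. □
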